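# Matrix Sparsity and the Bayes Error of Random Projection: Matching Bounds for I.I.D. Gaussian Mixture Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse $\{0,\pm1\}$ random projections have been argued to classify as well as dense ones, or better, because they yield comparable or larger expected $\ell_1$ distances. We determine how large this advantage can be in terms of the classification error itself. We consider two classes in $\mathbb R^n$ whose coordinates are i.i.d. from two fixed, distinct finite Gaussian mixtures, and let $d$ be the order of the first moment at which the mixtures differ. For even $d$, we prove that the Bayes error after any nonzero linear projection is $\Phi(-\gamma)$ with $\gamma^2\asymp\sum_{i,j}\Pi_{ij}^d$. Here $\Phi$ is the normal distribution function, $\Pi$ is the orthogonal projector onto the row space, and the constants depend only on the two mixtures. For every $d$, we then find the order of $\mathbb E\gamma^2$ for random sign matrices with $m\le n$ rows and $k$ nonzero entries per row. As $n\to\infty$, their average Bayes error tends to $0$ exactly when $m\gg\min\{k^{2\lceil d/2\rceil-2},n^{1-1/d}\}$, and to $1/2$ exactly when $m$ is of smaller order than this threshold. Thus sparsity changes the required number of rows by at most a constant factor when the classes differ in mean or variance. Otherwise it can save a factor of order $n^{1-1/d}$ over Gaussian matrices.

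## 1 Introduction

Random projection reduces the dimension of data by multiplying them with a random matrix (Johnson & Lindenstrauss, 1984). Sparse $\{0,\pm1\}$ matrices make this operation cheap (Achlioptas, 2003; Li et al., 2006), and in classification experiments they sometimes outperform Gaussian matrices (Lu et al., 2013). To explain this, Anonymous (n.d.) studies $m\times n$ matrices with $k$ nonzero entries per row, acting on data with i.i.d. two-point or Gaussian mixture coordinates. That work finds that the expected $\ell_1$ distance between projected points is often largest at $k=1$ and converges as $k$ grows. It infers that small $k$ classifies comparably to large $k$, or better, once $m$ is at least of order $\sqrt n$. The inference rests on the principle that larger distances are better, so it does not say how much sparsity can gain. Answering this requires a lower bound on the error of every classifier, together with a matching upper bound.

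Existing error analyses of compressive classification treat, for example, Gaussian classes (Reboredo et al., 2014) or disjoint convex sets (Bandeira et al., 2014). Closer to our problem is the fact that dense projections make data look Gaussian (Diaconis & Freedman, 1984; Reeves, 2016). For i.i.d. coordinates satisfying a Poincaré inequality, Artstein et al. (2004) bound the relative entropy between a one-dimensional projection and the Gaussian. Bubeck & Ganguly (2018) extend the bound to $m$ rows, where it is small only if $m\ll\sqrt n$. Bobkov et al. (2013) obtain exact entropic rates for i.i.d. sums in fixed dimension, and Bonis (2024) obtains Wasserstein upper bounds led by the third moment tensor. These results allow more general coordinates than we do. However, they compare one law with a Gaussian, and they do not give matching bounds for every matrix. For two Gaussian location mixtures, Doss et al. (2023) compare statistical distances with moment tensors in both directions. Their constants depend on the number of components, which after projection can be exponential in $n$.

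In this paper, we assign one finite Gaussian mixture to each class, keep the coordinates i.i.d., and estimate the Bayes error directly. Let $d$ be the order of the first moment at which the mixtures differ. The main contributions are as follows, with all constants depending only on the two mixtures.

- For even $d$, we characterize the classification power of every matrix by one quantity, the sum of the $d$-th powers of the entries of its row space projector. The same quantity gives the order of the relative entropy and of the squared Wasserstein distance between the projected classes. For odd $d$, we obtain matching bounds under an explicit condition on the matrix.

- For every $d$ and all $m,k\le n$, we determine the effect of sparsity. For two-component mixtures as in Anonymous (n.d.), the threshold number of rows is $1$, $\min\{k^2,n^{2/3}\}$ or $\min\{k^2,n^{3/4}\}$, depending on the pair of classes.

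- We show that the advantage cannot be enlarged. For $d\ge2$, no real matrix exceeds the mean squared separation of $k=1$ by more than a constant factor. For even $d$, Gaussian matrices are, in the same sense, the worst matrices of full row rank.

## 2 Problem Formulation

We first specify the matrices and the data, and then the quantity to be estimated.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\preceq$ is the positive semidefinite order. We write $\Phi$ for the standard normal distribution function, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The positive constants $c,C$ may change from line to line. They depend only on the mixtures $P_0,P_1$ below, and never on $m,n,k$ or the matrix. We write $x\asymp y$ when $cy\le x\le Cy$. The proofs of the theorems and properties are in Appendix A.

### 2.1 The distribution of sparse matrices

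We use the matrices of Anonymous (n.d.), rescaled to have unit rows. Rescaling does not affect classification.

**Definition 1** ($k$-sparse random matrix). A $k$-sparse random matrix $R\in\mathbb R^{m\times n}$ has independent rows. Each row has exactly $k$ nonzero entries, at uniformly random positions, with independent equiprobable values $\pm1/\sqrt k$.

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. Matrices are always independent of the point to be classified.

### 2.2 The distribution of original data

Let $P_0\ne P_1$ be finite Gaussian mixtures on $\mathbb R$, with arbitrary weights and means and with positive component variances. A label $b\in\{0,1\}$ is drawn uniformly, and the data point $h\in\mathbb R^n$ has i.i.d. coordinates with law $P_b$. Such mixtures are determined by their moments, so we can define

$$d=\min\Big\{j\ge1:\int x^j\,dP_0\ne\int x^j\,dP_1\Big\},\qquad \Delta=\int x^d\,d(P_1-P_0).$$

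### 2.3 The error estimation model

Let $R$ be a nonzero matrix of rank $\rho$, and let the rows of $U\in\mathbb R^{\rho\times n}$ be an orthonormal basis of its row space. The vectors $Rh$ and $Uh$ determine each other. Let $Q_b$ be the law of $Uh$ in class $b$, with density $q_b$. The Bayes error and the *separation* $\gamma\ge0$ are defined by

$$\operatorname{err}(R)=\frac12\int\min\{q_0,q_1\}=\Phi(-\gamma).$$

No classifier based on $Rh$ has a smaller error, however much independent training data it uses. The likelihood ratio rule attains it.

Let $u_1,\dots,u_n$ be the columns of $U$, and let $\Pi=U^\top U$ be the orthogonal projector onto the row space. Then

$$\Pi_{ij}=\langle u_i,u_j\rangle,\qquad \sum_i\langle u_i,y\rangle^2=|y|^2,\qquad \sum_i\Pi_{ii}=\sum_{i,j}\Pi_{ij}^2=\rho. \tag{1}$$

We will estimate $\gamma$ through the entrywise power sums

$$S=\sum_{i,j}\Pi_{ij}^d,\qquad D=\sum_i\Pi_{ii}^d .$$

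Note that $S=|T|^2\ge0$, where $T=\sum_iu_i^{\otimes d}$.

## 3 The Error Estimation with Arbitrary Matrices

In this section, the matrix is fixed and need not be sparse.

**Theorem 1.** *Let the data be as in Section 2.2, and let $R$ be any nonzero real matrix with $n$ columns. Let $X$ be any of the three quantities $\gamma^2$, $\mathrm{KL}(Q_1\|Q_0)$ and $W_2^2(Q_0,Q_1)$. Then:*

*(P1) $X\le C(S+D)$.*

*(P2) If $S\ge D/2$, then $X\ge cS$.*

*In particular, if $d$ is even, then $S\ge D$, and every such matrix satisfies $X\asymp S$ and*

$$\Phi\big(-C\sqrt S\big)\le\operatorname{err}(R)\le\Phi\big(-c\sqrt S\big). \tag{2}$$

**Remarks of Theorem 1:**

- Estimate (2) covers both extremes. For small $S$, the best accuracy exceeds $1/2$ by an amount of order $\sqrt S$. For large $S$, the error is $\exp(-\Theta(S))$.

- For odd $d$, P1 cannot be reversed for every matrix. If $P_1$ is the mirror image of $P_0$ and $R=(1,-1)$, then $Q_0=Q_1$ although $D>0$. Random column signs make the condition of P2 hold with probability at least $1/12$, and with high probability when $D$ is large (Appendix A.4).

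- Take $P_0=\mathcal N(0,1)$ and $d\ge3$. Theorem 3 of Bubeck & Ganguly (2018) bounds the relative entropy by $C\rho(\max_i\Pi_{ii}+n\max_{i\ne j}\Pi_{ij}^2)$, which is never of smaller order than $\rho^2/n$. By (1), $S+D\le2\rho\max_i\Pi_{ii}^{d-2}$. So for Gaussian mixtures, P1 implies their bound up to a constant. For Gaussian matrices, Theorem 2 below replaces the order $m^2/n$ by the exact order, which is $m^3/n^2$ when $d=3$ and $m^2/n^2+m^4/n^3$ when $d=4$.

## 4 The Error Estimation with Sparse Random Matrices

We now evaluate Theorem 1 on random matrices. Sparse matrices may be singular or badly conditioned, and the result includes those cases.

### 4.1 Theoretical analysis

Define

$$\Lambda=\begin{cases}\dfrac{m}{k^{d-1}}+\dfrac{m^d}{n^{d-1}},& d\text{ odd},\\[3mm] \dfrac{m}{k^{d-2}}+\dfrac{m^{d/2}}{n^{d-2}}+\dfrac{m^d}{n^{d-1}},& d\text{ even}.\end{cases} \tag{3}$$

**Theorem 2.** *Let the data be as in Section 2.2, let $1\le m,k\le n$, and let $R$ be an $m\times n$ $k$-sparse random matrix. Then:*

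*(P3) $\mathbb EX\asymp\Lambda$ for each of the three quantities $X$ in Theorem 1.*

*(P4) The average Bayes error satisfies*

$$\Phi\big(-C\sqrt\Lambda\big)\le\mathbb E\operatorname{err}(R)\le2e^{-c\Lambda}+\frac1{4n}.$$

*Both statements also hold for a Gaussian matrix, with $k=n$ in (3).*

**Remarks of Theorem 2:**

- If $d\le2$, then $\Lambda\asymp m$ for every $k$. So when the classes differ in mean or variance, all sparsities are equivalent up to constants.

- If $d\ge2$, then (1) gives $S,D\le m$ for every matrix with $m$ rows, and hence $\gamma^2\le Cm$. The choice $k=1$ has $\Lambda\asymp m$. It is therefore optimal up to a constant, even among matrices designed with knowledge of the classes. For relative entropy from a Gaussian of the same mean and variance, the optimality of coordinate selection goes back to Zamir & Feder (1993).

- If $d$ is even, then (1) and Jensen's inequality show that every matrix of rank $m$ has $S\ge\max\{m^{d/2}/n^{d-2},\,m^d/n^{d-1}\}$. This is the order of (3) at $k=n$. Gaussian matrices therefore have the smallest possible order of separation.

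### 4.2 The required number of rows

**Property 1.** *Fix $P_0,P_1$ as in Section 2.2, let $n\to\infty$, and let $m,k\le n$ depend on $n$ arbitrarily. Put*

$$m^*=\min\big\{k^{2\lceil d/2\rceil-2},\;n^{1-1/d}\big\}.$$

*For $k$-sparse random matrices, $\mathbb E\operatorname{err}(R)\to0$ if and only if $m/m^*\to\infty$, and $\mathbb E\operatorname{err}(R)\to1/2$ if and only if $m/m^*\to0$. The same holds for Gaussian matrices with $k=n$.*

The mixtures in Anonymous (n.d.) have two components with a common variance. For these, a classical moment argument (cf. Lindsay, 1989) leaves only four cases.

**Property 2.** *If $P_0\neq P_1$ and each $P_b$ has two components with a common variance $\sigma_b^2$, then $d\le4$.*

The following table of thresholds $m^*$ is therefore complete for that family.

| First difference between the classes | Fixed $k$ | General $k$ | Gaussian matrix |
|---|---|---|---|
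| Mean or variance | $1$ | $1$ | $1$ |
| Third moment | $\asymp1$ | $\min\{k^2,n^{2/3}\}$ | $n^{2/3}$ |
| Fourth moment | $\asymp1$ | $\min\{k^2,n^{3/4}\}$ | $n^{3/4}$ |

In the last two cases, the number of rows needed grows quadratically with $k$, until $k$ reaches $n^{1/3}$ or $n^{3/8}$ respectively. Beyond that point a sparse matrix has the same threshold as a Gaussian one. Having $m$ at least of order $\sqrt n$ is neither necessary nor sufficient for accurate classification.

## 5 Examples

We compare the Bayes error with the $\ell_1$ criterion $\mathbb E|r^\top x|$ of Anonymous (n.d.). Here $r$ is a row of $R$, and $x=h-h'$ is the difference of independent points from the two classes. By the central limit theorem and uniform integrability, $\mathbb E|r^\top x|\to\sqrt{2\mathbb Ex_1^2/\pi}$ as $k\to\infty$.

### 5.1 Equal distances with opposite errors

Let
$$P_0=\tfrac12\mathcal N(-1,5)+\tfrac12\mathcal N(1,5),\qquad P_1=\tfrac12\mathcal N(-2,2)+\tfrac12\mathcal N(2,2).$$
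Both laws are symmetric with variance $6$, and their fourth cumulants are $-2$ and $-32$. Thus $d=4$. Take $m=\lceil\sqrt n\rceil$. The sparsities $k=\lceil n^{1/5}\rceil$ and $k=\lceil n^{1/3}\rceil$ have the same limiting $\ell_1$ criterion. By Property 1, the average error tends to $0$ for the first and to $1/2$ for the second.

### 5.2 Larger distances with larger errors

For fixed $0<\varepsilon<1/2$, let
$$P_0=(1-\varepsilon)\mathcal N(-\varepsilon,\varepsilon^2)+\varepsilon\,\mathcal N(1-\varepsilon,\varepsilon^2),$$
and let $P_1$ be its mirror image. Both laws have mean $0$ and variance $\varepsilon$. Their third moments are $\pm\varepsilon(1-\varepsilon)(1-2\varepsilon)$, so $d=3$.

The criterion is at most $2\mathbb E|h_1|\le6\varepsilon$ at $k=1$, and tends to $2\sqrt{\varepsilon/\pi}$ at $k=n$. For small $\varepsilon$, it thus favors the dense matrix by an arbitrarily large factor. Yet for $1\ll m\ll n^{2/3}$, the average error tends to $0$ at $k=1$ and to $1/2$ at $k=n$.

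### 5.3 A nearly linear gap

Every value of $d$ occurs. Let
$$P_b=2^{1-d}\sum_{0\le j\le d,\ j\equiv b\ (\mathrm{mod}\ 2)}\binom dj\,\mathcal N(j,1).$$
The $d$-th finite difference annihilates polynomials of degree below $d$ but none of degree $d$, so these laws first differ at order $d$. For $d\ge3$, any $m\to\infty$ suffices at $k=1$, whereas Gaussian matrices need $m\gg n^{1-1/d}$.

## 6 Conclusion

For two classes with i.i.d. Gaussian mixture coordinates, we determined up to constants how row sparsity affects the separation of the projected classes. Sparse matrices are comparable to dense ones when the classes differ in mean or variance. Otherwise, matrices of fixed sparsity need polynomially fewer rows, and no linear projection improves on their order of separation.

Our lower bounds on the error apply to every classifier. The upper bounds concern the Bayes rule, and we do not claim them for the nearest neighbor rule. Dependent coordinates and noiseless two-point data are not covered, since the proofs use independence and Gaussian smoothing.

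## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66, 2003.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under review, n.d.

S. Artstein, K. Ball, F. Barthe, and A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Relat. Fields*, 129, 2004.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.*, 41, 2013.

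S. G. Bobkov, F. Götze, and H. Sambale. Higher order concentration of measure. *Commun. Contemp. Math.*, 21, 2019.

T. Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248, 2024.

J. H. Bramble and S. R. Hilbert. Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation. *SIAM J. Numer. Anal.*, 7, 1970.

S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*, 2018. arXiv:1509.03258.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51, 2023.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

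P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *Proc. ACM SIGKDD*, 2006.

B. G. Lindsay. Moment matrices: Applications in mixtures. *Ann. Statist.*, 17, 1989.

W. Lu, W. Li, K. Kpalma, and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues. Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation. arXiv:1401.6962, 2014.

G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2016.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

R. Zamir and M. Feder. A generalization of the entropy power inequality with applications. *IEEE Trans. Inf. Theory*, 39, 1993.

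## A Appendix

### A.1 Two standard lemmas

**Lemma 1.** *For each finite Gaussian mixture $P$ there is a constant $K$ with the following property. If $h\sim P^{\otimes n}$ and $U$ has orthonormal rows, then the law $Q$ of $Uh$ satisfies*

$$\operatorname{Var}_Q F\le K\int|\nabla F|^2dQ,\qquad W_2^2(Q',Q)\le2K\,\mathrm{KL}(Q'\|Q) \tag{4}$$

*for all smooth $F\in L^2(Q)$ and all probability measures $Q'$.*

*Proof.* Let $\sigma^2$ be the largest component variance. After a translation, the extreme means among the components of this variance are $\pm\beta$, with $\beta\ge0$. Put
$$V(x)=\frac{x^2}{2\sigma^2}-\frac{\beta}{\sigma^2}\sqrt{x^2+4\beta^2}.$$
Then $V''\ge1/(2\sigma^2)$. The ratio of the density of $P$ to $e^{-V}$ is continuous and positive, with positive finite limits at $\pm\infty$. So it is bounded above and away from zero.

By the Bakry–Émery and Holley–Stroock criteria, such a bounded perturbation of a strongly log-concave density satisfies a logarithmic Sobolev inequality $\operatorname{Ent}(F^2)\le2K\,\mathbb E|\nabla F|^2$. This inequality passes with the same constant to products and to $1$-Lipschitz images, and it implies the first (Poincaré) inequality in (4); see Bakry et al. (2014, Chapter 5). It implies the second by Otto & Villani (2000). □

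Let $\tau=\frac12\int|q_1-q_0|$ and $B=-\log\int\sqrt{q_0q_1}$.

**Lemma 2.** *We have*

$$\max\{\tau^2,\,B-\log2\}\le\gamma^2\le4B\le2\,\mathrm{KL}(Q_1\|Q_0),\qquad W_2^2(Q_0,Q_1)\le CB.$$

*Proof.* Since $\tau=2\Phi(\gamma)-1$, the number $\tau^2$ is the standard Gaussian measure of the square $[-\gamma,\gamma]^2$. Comparison with the circumscribed and inscribed discs gives
$$e^{-\gamma^2}\le1-\tau^2\le e^{-\gamma^2/2}.$$
Also, $\int\min\{q_0,q_1\}=1-\tau$ and $\int\max\{q_0,q_1\}=1+\tau$. Cauchy–Schwarz and $\min\{q_0,q_1\}\le\sqrt{q_0q_1}$ therefore give
$$e^{-2B}\le1-\tau^2\le2e^{-B}.$$
These two displays prove the bounds on $\gamma^2$. Jensen's inequality gives $2B\le\mathrm{KL}(Q_1\|Q_0)$.

Let $Q'$ have density $e^B\sqrt{q_0q_1}$. Then $\mathrm{KL}(Q'\|Q_0)+\mathrm{KL}(Q'\|Q_1)=2B$. The last claim follows from (4) and the triangle inequality. □

### A.2 Proof of P1 in Theorem 1

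*Proof.* We interpolate between the classes and bound the speed of the resulting path in $W_2$. The use of Gaussian smoothing and Hermite expansions for Wasserstein bounds is familiar from normal approximation; see Bonis (2024).

Rescale the data so that all component variances exceed $2$. This multiplies $W_2$ by a constant and leaves $\gamma$ and $\mathrm{KL}$ unchanged. Then $P_b=\nu_b*\mathcal N(0,2)$, where $\nu_0,\nu_1$ are finite Gaussian mixtures. Their first $d-1$ moments agree, and their $d$-th moments differ by $\Delta$. Put $\nu_t=(1-t)\nu_0+t\nu_1$. Let $\mu_t$ be the law of $U\xi+g$, where $\xi\sim\nu_t^{\otimes n}$ and $g\sim\mathcal N(0,I_\rho)$ are independent. Since $UU^\top=I_\rho$,

$$Q_b=\mu_b*\mathcal N(0,I_\rho),\qquad b=0,1. \tag{5}$$

**Step 1: One coordinate.** For $0<t<1$ and smooth $\phi$ with bounded derivatives, we claim that

$$\left|\int\phi\,d(\nu_1-\nu_0)-\frac{\Delta}{d!}\int\phi^{(d)}d\nu_t\right|\le\frac{C}{\sqrt{t(1-t)}}\,\|\phi^{(d+1)}\|_{L^2(\nu_t)}. \tag{6}$$

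We argue as in Bramble & Hilbert (1970). Neither side changes when a polynomial of degree at most $d$ is subtracted from $\phi$. So we may assume that $\int\phi^{(j)}d\nu_{1/2}=0$ for $0\le j\le d$. Repeated use of the Poincaré inequality for the mixture $\nu_{1/2}$ gives
$$\|\phi\|_{L^2(\nu_{1/2})}+\|\phi^{(d)}\|_{L^2(\nu_{1/2})}\le C\|\phi^{(d+1)}\|_{L^2(\nu_{1/2})}.$$
Each of $\nu_0,\nu_1,\nu_t$ is at most $2\nu_{1/2}$, and $2\nu_{1/2}\le\nu_t/(t(1-t))$. This proves (6).

**Step 2: Summing over the coordinates.** For $F\in C_c^\infty(\mathbb R^\rho)$, write $\widetilde F(y)=\mathbb EF(y+g)$. Gaussian integration by parts gives $\partial^\alpha\widetilde F(y)=\mathbb E[F(y+g)\mathrm{He}_\alpha(g)]$. The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal, so Bessel's inequality yields the dimension-free bound

$$|\nabla^j\widetilde F(y)|^2=\sum_{\alpha_1+\dots+\alpha_\rho=j}\frac{j!}{\alpha!}\big(\partial^\alpha\widetilde F(y)\big)^2\le j!\,\mathbb EF(y+g)^2. \tag{7}$$

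Apply (7) to each partial derivative of $F$ with $j=d-1$, and to $\langle u_i,\nabla F\rangle$ with $j=d$. With $\partial_{u_i}=\langle u_i,\nabla\rangle$, we obtain

$$\mathbb E|\nabla^d\widetilde F(U\xi)|^2\le(d-1)!\int|\nabla F|^2d\mu_t, \tag{8}$$

$$\mathbb E|\partial_{u_i}^{d+1}\widetilde F(U\xi)|^2\le d!\,|u_i|^{2d}\int\langle u_i,\nabla F\rangle^2d\mu_t. \tag{9}$$

Let $\phi_i(x)=\widetilde F(xu_i+\sum_{j\ne i}\xi_ju_j)$. Differentiating the product measure gives
$$\frac{d}{dt}\int F\,d\mu_t=\sum_i\mathbb E\int\phi_i\,d(\nu_1-\nu_0).$$
Now apply (6) to each $\phi_i$. The main terms add up to $\frac{\Delta}{d!}\mathbb E\langle\nabla^d\widetilde F(U\xi),T\rangle$. By (8), this is at most $C\sqrt S\,\|\nabla F\|_{L^2(\mu_t)}$ in absolute value. By (9), Cauchy–Schwarz and (1), the remainders add up to at most
$$\frac{C}{\sqrt{t(1-t)}}\sum_i|u_i|^d\,\|\langle u_i,\nabla F\rangle\|_{L^2(\mu_t)}\le\frac{C\sqrt D}{\sqrt{t(1-t)}}\,\|\nabla F\|_{L^2(\mu_t)}.$$

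Put $t=\sin^2(\pi\theta/2)$ for $\theta\in[0,1]$, and write $\bar\mu_\theta=\mu_t$. Since $dt/d\theta=\pi\sqrt{t(1-t)}$, we conclude that

$$\left|\frac{d}{d\theta}\int F\,d\bar\mu_\theta\right|\le L\,\|\nabla F\|_{L^2(\bar\mu_\theta)},\qquad L=C\sqrt{S+D}. \tag{10}$$

**Step 3: Transport and entropy.** Let $F\in C_c^\infty((0,1)\times\mathbb R^\rho)$. The total derivative of $\int F(\theta,\cdot)\,d\bar\mu_\theta$ integrates to zero over $(0,1)$. So (10) gives
$$\left|\iint\partial_\theta F\,d\bar\mu_\theta\,d\theta\right|\le L\left(\iint|\nabla F|^2d\bar\mu_\theta\,d\theta\right)^{1/2}.$$
By the Riesz representation theorem, there is a Borel vector field $v$ such that $\iint|v|^2d\bar\mu_\theta\,d\theta\le L^2$ and
$$\iint\big(\partial_\theta F+\langle v,\nabla F\rangle\big)\,d\bar\mu_\theta\,d\theta=0\quad\text{for all such }F.$$
A weakly continuous path of probability measures with finite second moments that solves this continuity equation satisfies $W_2^2(\bar\mu_0,\bar\mu_1)\le\iint|v|^2d\bar\mu_\theta\,d\theta$ (Ambrosio et al., 2008, Theorem 8.3.1). Hence $W_2(\mu_0,\mu_1)\le L$.

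By (5), adding the same Gaussian vector to both sides of an optimal coupling gives $W_2(Q_0,Q_1)\le L$. Moreover, $\mathrm{KL}(\mathcal N(y',I)\|\mathcal N(y,I))=|y'-y|^2/2$. Joint convexity of relative entropy, applied to that coupling, gives $\mathrm{KL}(Q_1\|Q_0)\le L^2/2$. Lemma 2 then gives $\gamma^2\le4B\le L^2$. □

### A.3 Proof of P2 in Theorem 1

*Proof.* Translate both classes so that $P_0$ has mean zero. This changes none of the quantities involved. Write $\mathbb E_b$ for expectation under $Q_b$.

**Step 1: A polynomial statistic.** Let $z_i(y)=\langle u_i,y\rangle$. For $y=Uh$ we have $z_i=\sum_j\Pi_{ij}h_j$, so the $r$-th cumulant of $z_i$ is that of $P_b$ multiplied by $\sum_j\Pi_{ij}^r$. Thus the first $d-1$ moments of $z_i$ are the same in both classes, and the $d$-th moments differ by $\Delta\sum_j\Pi_{ij}^d$.

Let $A_i$ be the Appell polynomial of $z_i$, that is, the unique monic polynomial of degree $d$ with

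$$\mathbb E_0A_i^{(j)}(z_i)=0,\qquad 0\le j<d. \tag{11}$$

Put $f(y)=\sum_iA_i(z_i(y))$. Then

$$\mathbb E_0f=0,\qquad\mathbb E_1f=\Delta S. \tag{12}$$

For $1\le j<d$, the tensor $\nabla^jf=\sum_iA_i^{(j)}(z_i)u_i^{\otimes j}$ has mean zero in both classes. The last derivative is the constant $\nabla^df=d!\,T$.

We now iterate the Poincaré inequality, as in higher order concentration (Bobkov et al., 2019). If $\Psi$ is a tensor-valued polynomial with mean zero under $Q_b$, then (4) gives
$$\mathbb E_b|\Psi|^4\le4K\,\mathbb E_b\big[|\Psi|^2|\nabla\Psi|^2\big]+K\,\mathbb E_b|\Psi|^2\,\mathbb E_b|\nabla\Psi|^2\le5K\|\Psi\|_4^2\|\nabla\Psi\|_4^2.$$
So $\|\Psi\|_4\le\sqrt{5K}\,\|\nabla\Psi\|_4$. Applying this successively to $f-\mathbb E_bf,\nabla f,\dots,\nabla^{d-1}f$ yields

$$\|f-\mathbb E_bf\|_{L^4(Q_b)}+\|\nabla f\|_{L^4(Q_b)}\le C\sqrt S,\qquad b=0,1. \tag{13}$$

**Step 2: The Wasserstein distance and the entropy.** Let $(y,y')$ be an optimal coupling of $Q_0$ and $Q_1$, and put $W=W_2(Q_0,Q_1)$. If $d=1$, then $f$ is affine with $|\nabla f|=\sqrt S$, and (12) gives $W\ge|\Delta|\sqrt S$.

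Suppose that $d\ge2$, so that both classes are centered. For $r\ge2$,
$$\sum_j|\Pi_{ij}|^r\le\Big(\sum_j\Pi_{ij}^2\Big)^{r/2}=|u_i|^r.$$
Expressing moments through cumulants gives $\mathbb E_bz_i^{2d}\le C|u_i|^{2d}$, and hence $\mathbb E_b|z_i|^r\le C|u_i|^r$ for $r\le 2d$. Solving (11) in the order $j=d-1,\dots,0$ now shows that the coefficient of $z^{d-l}$ in $A_i$ is at most $C|u_i|^l$ in absolute value. Therefore
$$|A_i''(z)|\le C(|u_i|+|z|)^{d-2}.$$

Put $\delta_i=z_i(y')-z_i(y)$ and $V_i=|u_i|+|z_i(y)|+|z_i(y')|$. Then $|\delta_i|\le V_i$ and $\sum_i\mathbb EV_i^{2d}\le CD$. By (1), $\sum_i\mathbb E\delta_i^2=W^2$. For any $M\ge1$, Taylor's theorem gives
$$\big|f(y')-f(y)-\langle\nabla f(y),y'-y\rangle\big|\le C\sum_iV_i^{d-2}\delta_i^2\le C\sum_i\big(M^{d-2}\delta_i^2+M^{-d}V_i^{2d}\big),$$
where the last step separates the cases $V_i\le M$ and $V_i>M$. Taking expectations and using (12) and (13), we get
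$$|\Delta|S\le C\sqrt S\,W+CM^{d-2}W^2+CM^{-d}D,$$
with $C$ independent of $M$. Since $D\le2S$, a sufficiently large constant $M$ makes the last term at most $|\Delta|S/2$. It follows that $W^2\ge cS$.

For every $d$, Lemma 2 now gives $B\ge cS$ and $\mathrm{KL}(Q_1\|Q_0)\ge cS$.

**Step 3: The separation.** If $B\ge2\log2$, then Lemma 2 gives $\gamma^2\ge B/2\ge cS$.

Otherwise $S\le C$, so (12) and (13) give $\|f\|_{L^4(Q_b)}\le C\sqrt S$ for both classes. Also,
$$\int(\sqrt{q_1}-\sqrt{q_0})^2=2(1-e^{-B})\le2B\le CS,$$
by Lemma 2, P1 and $D\le2S$. Two applications of Cauchy–Schwarz yield
$$\Delta^2S^2\le2\tau\int f^2|q_1-q_0|\le2\tau\left(\int(\sqrt{q_1}-\sqrt{q_0})^2\right)^{1/2}\left(2\int f^4(q_0+q_1)\right)^{1/2}\le C\tau S^{3/2}.$$
Thus $\gamma^2\ge\tau^2\ge cS$. □

### A.4 Proof of Theorem 2

*Proof.* We will use a consequence of the Schur product theorem. For entrywise powers,

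$$0\preceq A\preceq A'\quad\Longrightarrow\quad0\preceq A^{\circ d}\preceq(A')^{\circ d}. \tag{14}$$

**Step 1: Random signs for odd $d$.** The law of $R$ is unchanged when its columns are multiplied by independent uniform signs $s_i$. This operation preserves $RR^\top$ and $D$. For odd $d$, it replaces $S$ by $s^\top As$, where $A=\Pi^{\circ d}$.

By (14), $0\preceq A\preceq I$. Since $\operatorname{tr}A=D$, we have $|A|^2\le\min\{D,D^2\}$. So over the signs, $S$ has mean $D$ and second moment at most $D^2+2|A|^2\le3D^2$. In particular, $\mathbb ES=\mathbb ED$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$\Pr\{|s^\top As-\operatorname{tr}A|>t\}\le2\exp\big(-c\min\{t^2/|A|^2,\ t/\|A\|_{\mathrm{op}}\}\big).$$
Together with the Paley–Zygmund inequality, it gives

$$\Pr\nolimits_s\{S\ge D/2\}\ge\max\{1/12,\ 1-2e^{-cD}\}. \tag{15}$$

**Step 2: Lower bounds for sparse matrices.** Let $G=RR^\top$ and $H=R^\top R$. The diagonal entries of $G$ equal $1$. Its entries above the diagonal are pairwise independent, because the law of the inner product of two rows, given one of them, does not depend on that row. They satisfy $\mathbb EG_{12}^4\le\mathbb EG_{12}^2=1/n$. Hence $|G|^2$ has mean at most $2m$ and variance at most $2m^2/n$. By Chebyshev's inequality, the event
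$$\mathcal E=\{|G|^2\le4m\}$$
has probability at least $1-1/(2n)$.

On $\mathcal E$, we have $\rho\ge(\operatorname{tr}G)^2/|G|^2\ge m/4$. At most $\min\{n,mk\}$ diagonal entries of $\Pi$ are nonzero. So (1) and Jensen's inequality give
$$D\ge\frac{\rho^d}{\min\{n,mk\}^{d-1}}\ge c\left(\frac m{k^{d-1}}+\frac{m^d}{n^{d-1}}\right).$$
For odd $d$, this says that $D\ge c\Lambda$.

For even $d$, we have $S\ge D$, and (1) gives $S\ge\rho^{d/2}/n^{d-2}$. Moreover, $H$ has at most $mk^2$ nonzero entries, $\Pi H=H$ and $|H|=|G|$. Hölder's inequality gives
$$m=\sum_{i,j}\Pi_{ij}H_{ij}\le S^{1/d}\,(4m)^{1/2}\,(mk^2)^{1/2-1/d},$$
that is, $S\ge2^{-d}m/k^{d-2}$. Thus $S\ge c\Lambda$ on $\mathcal E$.

The event $\mathcal E$ is unaffected by column signs. So P2, with (15) when $d$ is odd, yields

$$\Pr\{X\ge c\Lambda\}\ge\max\Big\{\frac1{24},\ 1-\frac1{2n}-2e^{-c\Lambda}\Big\}. \tag{16}$$

**Step 3: Few eigenvalues are small.** Let $\Pi'$ be the spectral projector of $H$ for the eigenvalues in $(0,1/2)$, and let $N$ be its rank. Since $G$ and $H$ have the same nonzero eigenvalues,

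$$\Pi\preceq2H+\Pi',\qquad N\le4^d\operatorname{tr}\big[(G-I)^{2d}\big]. \tag{17}$$

The trace is the sum of the products $\prod_{t=1}^{2d}R_{a_ti_t}R_{a_{t+1}i_t}$ over all indices with $a_{2d+1}=a_1$ and $a_{t+1}\ne a_t$. Each product describes a closed walk of length $4d$ in the bipartite graph of rows and columns. Suppose that the walk uses $v$ rows, $w$ columns and $e$ distinct edges.

The expectation of the product vanishes unless every edge is used an even number of times, in which case $e\le2d$. Each visited column meets at least two distinct edges, so $w\le e/2\le d$. Connectedness gives $v+w-1\le e\le 2d$.

Any $e$ specified entries of $R$ are all nonzero with probability at most $(k/n)^e$. There are at most $Cm^vn^w$ walks with given $v,w$. With $\eta=\max\{1/k,m/n\}\le1$, their total contribution is therefore at most
$$Cm^vn^wk^{-2d}\Big(\frac kn\Big)^{v+w-1}=Cm\Big(\frac mn\Big)^{v-1}\Big(\frac1k\Big)^{2d-v-w+1}\le Cm\eta^{2d-w}\le Cm\eta^{d}.$$
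Consequently,

$$\mathbb EN\le Cm\eta^{d-1}\le C\Lambda. \tag{18}$$

**Step 4: Upper bounds for sparse matrices.** The variable $kH_{ii}$ is binomial with mean $\lambda=mk/n$, so its $d$-th moment is at most $C(\lambda+\lambda^d)$. Hence
$$\sum_i\mathbb EH_{ii}^d\le C\left(\frac m{k^{d-1}}+\frac{m^d}{n^{d-1}}\right).$$
By (17), $D\le C(\sum_iH_{ii}^d+N)$. So (18) gives $\mathbb ED\le C\Lambda$. For odd $d$, this also bounds $\mathbb ES$, by Step 1.

Let $d$ be even and $i\ne j$. Then $kH_{ij}$ is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$, each nonzero with probability at most $k^2/n^2$. In the expansion of its $d$-th moment, every nonzero term involves between $1$ and $d/2$ distinct variables. The moment is thus at most $C(\lambda_1+\lambda_1^{d/2})$, where $\lambda_1=mk^2/n^2$. Hence
$$\sum_{i\ne j}\mathbb EH_{ij}^d\le C\left(\frac m{k^{d-2}}+\frac{m^{d/2}}{n^{d-2}}\right).$$
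Apply (14) to the first inequality in (17), and evaluate the quadratic forms at the all-ones vector. Since $\sum_{i,j}(\Pi'_{ij})^d\le|\Pi'|^2=N$, we get
$$S\le\sum_{i,j}(2H_{ij}+\Pi'_{ij})^d\le C\Big(\sum_{i,j}H_{ij}^d+N\Big).$$
For both parities of $d$, we have now shown that

$$\mathbb E(S+D)\le C\Lambda. \tag{19}$$

**Step 5: Gaussian matrices.** Here $\rho=m$ almost surely. So $D\ge m^d/n^{d-1}$, and for even $d$ also $S\ge m^{d/2}/n^{d-2}$. These bounds dominate every term of (3) at $k=n$. Thus (16) follows from P2 and (15) as before.

The row space is uniformly distributed, so
$$\mathbb E\Pi_{11}^j=\prod_{l=0}^{j-1}\frac{m+2l}{n+2l}\le C\Big(\frac mn\Big)^j,\qquad j\le d.$$
For $n\ge2$, the vector $(\Pi_{12},\dots,\Pi_{1n})$ is rotationally invariant, with squared norm at most $\Pi_{11}$. For even $d$, this gives $\mathbb E\Pi_{12}^d\le Cn^{-d/2}(m/n)^{d/2}$. Summing over the entries, and using $\mathbb ES=\mathbb ED$ for odd $d$, proves (19).

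**Step 6: Proofs of P3 and P4.** P3 follows from P1, (19) and (16). The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, so Jensen's inequality and P3 give the lower bound in P4. The upper bound follows from (16) and $\Phi(-\gamma)\le\frac12e^{-\gamma^2/2}$. □

### A.5 Proof of Property 1

*Proof.* Put $x=m/m^*$. If $d\le2$, then $x=m$ and $2x\le\Lambda\le3x$.

If $d\ge3$, the first term of (3) is at most $x$ and the last is at most $x^d$, with equality in at least one case. When $d$ is even, the middle term is at most the square root of the last, because $2d-4\ge d-1$. Hence
$$\min\{x,x^d\}\le\Lambda\le3\max\{x,x^d\}.$$
In all cases, $\Lambda$ tends to $0$ or to $\infty$ exactly when $x$ does.

By P4, the average error tends to $0$ if and only if $\Lambda\to\infty$, and it tends to $1/2$ if $\Lambda\to0$. Conversely, (16) gives
$$\frac12-\mathbb E\operatorname{err}(R)\ge\frac1{24}\Big(\frac12-\Phi\big(-\sqrt{c\Lambda}\big)\Big),$$
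so convergence to $1/2$ forces $\Lambda\to0$. □

### A.6 Proof of Property 2

*Proof.* Write $P_b$ as the law of $\xi_b+\sigma_bg$, where $\xi_b$ takes at most two values and $g$ is an independent standard normal variable. By symmetry, assume that $\sigma_0\le\sigma_1$, and put $\zeta=\xi_1+\sqrt{\sigma_1^2-\sigma_0^2}\,g$.

Suppose that the first four moments of $P_0$ and $P_1$ agree. Cumulants add under convolution, so the first four moments of $\xi_0$ and $\zeta$ agree as well. Let $\xi_0$ be supported on $\{a,a'\}$. Then $\mathbb E(\zeta-a)^2(\zeta-a')^2=0$, so $\zeta$ is supported on $\{a,a'\}$ too. Equality of the means forces $\zeta$ and $\xi_0$ to have the same law. Hence $P_0=P_1$, a contradiction. □
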